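# The most stable number of folds in cross-validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Hong and Fisher (2017) proposed choosing the number of folds $K$ so that the gap between test and training errors, taken uniformly over a model class and averaged over rounds, is smallest at confidence $1-\varpi$. They minimize an upper bound. We ask which $K$ minimizes the true quantile. Put $L=\log(1/\varpi)$. For every bounded Donsker class we find the large-sample quantile to second order as $\varpi\to0$. The optimal $K$ always grows faster than $L^{1/3}$ and no faster than $L^{1/2}$, and every exponent in between occurs. For a finite class with a single loss of largest variance, it is asymptotic to $\sqrt{2L/\log2}$ and is eventually odd. We also prove a finite-sample exponential inequality for $N$ models, with a matching lower bound. Together they show that, for large $N$ and $n$, the minimax number of folds minimizes $\frac{K}{K-1}\sqrt{L+(K-1)\log N}$. The large-sample results extend to $\beta$-mixing data.

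## 1. Introduction

Each round of cross-validation compares the errors of a model on two parts of a sample. Xu, Hong and Fisher (2017) call a model class $\Lambda$ $(\beta,\varpi)$-stable when these errors differ by less than $\beta$, uniformly over $\Lambda$, with probability at least $1-\varpi$. They suggest tuning $K$ for stability. The following definition gives the exact quantity behind their convoluted bounds.

**Definition 1 (Stability radius).** Split $n$ observations into $K\ge2$ equal folds. Let $\mathcal R_s^q(b)$ and $\mathcal R_t^q(b)$ be the test and training errors of $b\in\Lambda$ in round $q$. Put
$$U_q=\sup_{b\in\Lambda}|\mathcal R_s^q(b)-\mathcal R_t^q(b)|,\qquad \bar U=\frac1K\sum_{q=1}^KU_q .$$
The *stability radius* is $\beta_{n,K}(\varpi)=\inf\{\beta:\Pr(\bar U\ge\beta)\le\varpi\}$.

The supremum is taken in each round, as in the proofs of Xu, Hong and Fisher. Their displayed definition of average stability takes it after averaging. That version vanishes identically, because for fixed $b$ both averages equal the full-sample error.

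Our question is which $K$ minimizes $\beta_{n,K}(\varpi)$. In large samples, both the quantiles of a single $U_q$ and the mean of $\bar U$ are smallest at $K=2$. The upper quantiles of $\bar U$ behave differently.

### 1.1 Earlier bounds

Xu, Hong and Fisher (2017) and Xu, Fisher and Hong (2020) control $\bar U$ by Chebyshev's inequality. Their bounds contain an unevaluated sum of autocovariances. Cornec (2010) gives exponential bounds for fold-averaged suprema and derives splitting rules from upper bounds. Gorriz (2026) combines dependent rounds through an assumed subgaussian proxy matrix, or through Hölder's inequality. Applied to $\bar U$, Hölder's inequality returns the one-round bound, which always favours two folds.

Sharp results exist for a different target, the error of cross-validation as an estimate of risk. Nachum, Urbanke and Weinberger (2025, 2026) prove minimax bounds for its mean squared error. Du et al. (2026) find exact worst-case constants and small-level coverage exponents. To our knowledge, the minimizer of the stability radius has not been determined. Bounds that are correct only up to constant factors cannot locate it.

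### 1.2 Summary of the main ideas

Two effects compete. With few folds, a deviation in one fold also moves the training errors of the other rounds, which multiplies large deviations of $\bar U$ by about $K/(K-1)$. With many folds, the class has many separate chances to pick a badly behaved model.

Our upper bounds use the fact that the $K$ test–training contrasts form a regular simplex in dimension $K-1$. The Brascamp–Lieb inequality then charges for the complexity of the class only $K-1$ times. Our lower bound for a general class uses Ehrhard's inequality to make all folds deviate, and then chooses signs so that the deviations cancel in the full sample.

Section 2 treats i.i.d. data, first for a given class and then for the worst class of a given size. Section 3 treats mixing data. Two lemmas are proved in the appendix.

## 2. The most stable number of folds for i.i.d. data

### 2.1 Notation and assumptions

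Write $Q(b,z)$ for the loss, $\mathcal R(b)$ for its mean, and $\mathcal R_m(b)$ for its average over $m$ observations. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Throughout, $\varpi\le1/2$ and
$$L=\log(1/\varpi),\qquad s=\sqrt{2L},\qquad \theta=(K-1)/K .$$

**Assumptions**

- **A1.** The loss takes values in $[0,M]$, and suprema over $\Lambda$ may be taken over a countable subset.
- **A2.** The observations are i.i.d., and the folds are consecutive blocks.
- **A3.** The process $\sqrt m(\mathcal R_m-\mathcal R)$ converges weakly in $\ell^\infty(\Lambda)$ to a nonzero tight centred Gaussian process $X$.

Under A2, a random partition gives the same law of $\bar U$. A3 is the Donsker property, which holds for finite classes and VC classes.

Let $\sigma^2=\sup_b\operatorname{var}X(b)$. Let $\mathcal T$ be the closure of $\{\pm X(b)/\sigma\}$ in $L^2$, whose norm we write $|\cdot|$. This set is compact and carries a continuous, odd, centred Gaussian process $G$ with covariance $\langle u,v\rangle$. Put $\|G\|=\max_{\mathcal T}G$ and $w=\mathbb E\|G\|$.

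Let $G_1,\dots,G_K$ be independent copies of $G$, with average $\bar G$. Since $\mathcal R_s^q-\mathcal R_t^q=(\mathcal R_s^q-\mathcal R_n)/\theta$,
$$\frac{\sqrt n}{\sigma}\bar U\ \Rightarrow\ W_K:=\frac{\sqrt K}{K-1}\sum_{q=1}^K\|G_q-\bar G\|. \tag{1}$$

We use three Gaussian inequalities.

- **Concentration** (see Boucheron, Lugosi and Massart, 2013). If $S$ is the supremum of a bounded centred Gaussian process with variances at most $v^2$, then $\operatorname{var}S\le v^2$ and $\Pr(S>\mathbb ES+vy)\le e^{-y^2/2}$.
- **Ehrhard (1983).** If $S$ is a continuous seminorm of a tight centred Gaussian element, not almost surely zero, then $u\mapsto\Phi^{-1}(\Pr(S\le u))$ is a concave increasing bijection from $(0,\infty)$ to $\mathbb R$.
- **Brascamp–Lieb**, in the form of Chen, Dafnis and Paouris (2015, Theorem 1). If centred Gaussian vectors $\xi_1,\dots,\xi_K$ have joint covariance $C\otimes\Sigma$, where $C$ has unit diagonal and $C\preceq\theta^{-1}I$, then $\mathbb E\prod_qF_q(\xi_q)^\theta\le\prod_q(\mathbb EF_q(\xi_q))^\theta$ for all measurable $F_q\ge0$.

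By Ehrhard's inequality, $W_K$ has a continuous, strictly increasing distribution function on $(0,\infty)$. Hence $\sqrt n\,\beta_{n,K}(\varpi)/\sigma$ converges to the number $\beta_K=\beta_K(\varpi)$ defined by $\Pr(W_K>\beta_K)=\varpi$. We write $K^*=K^*(\varpi)$ for any minimizer of $\beta_K$.

Nothing is lost by keeping $K$ fixed in this limit. One observation changes $\bar U$ by at most $2M/n$, so $\operatorname{var}\bar U\le M^2/n$ by the Efron–Stein inequality. The inequalities of Cantelli and Jensen then give
$$\beta_{n,K}(\varpi)\ge\mathbb E\sup_b|\mathcal R_s^1(b)-\mathcal R(b)|-M/\sqrt n . \tag{2}$$
For a fixed class, this expectation is at least a constant times $\sqrt{K/n}$. Let $n\to\infty$ so that each fixed integer eventually divides $n$. Then the minimizers of $\beta_{n,K}(\varpi)$ over all divisors $K\ge2$ stay bounded, and eventually minimize $\beta_K$.

### 2.2 The optimal number of folds for a given class

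The class enters through one function.

**Definition 2 (Tail complexity).** For $t>0$, let $\Psi(t)=\log\big[\Pr(\|G\|>t)/\bar\Phi(t)\big]$.

Thus $e^{\Psi(t)}$ is the effective number of signed models at level $t$, and $\Psi\ge\log2$. By Ehrhard's inequality, $\|G\|=h(\gamma)$ with $\gamma$ standard normal and $h$ convex and increasing. Put $r(x)=h(x)-x$. The next lemma is essentially known (Talagrand, 1984; Lifshits, 1994).

**Lemma 3.** The function $r$ is positive, convex and decreases to $0$. As $t\to\infty$,
$$\Psi(t)=t\,r(t)+o(1),\qquad \log\mathbb Ee^{t\|G\|}=t^2/2+t\,r(t)+o(1).$$

**Theorem 4 (Second-order expansion).** Assume A1–A3. If $\varpi\to0$, $K\to\infty$ and $K=o(L)$, then
$$\beta_K(\varpi)=\sqrt{2L}+\frac{1+o(1)}{\sqrt{2L}}\left[\frac{2L}{K}+K\,\Psi\Big(\sqrt{2L/K}\Big)\right].$$

**Proof.** Put $t=s/\sqrt K$ and $J(K)=t^2+Kt\,r(t)$. By Lemma 3 it suffices to show that $s(\beta_K-s)\sim J(K)$.

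*1. Upper bound.* The processes $\theta^{-1/2}(G_q-\bar G)$ are copies of $G$. Their correlation matrix has largest eigenvalue $1/\theta$. Apply the Brascamp–Lieb inequality with $F_q=e^{u\|\cdot\|}$ and $u=s/\sqrt{K-1}$, first on finite subsets of $\mathcal T$ and then by monotone convergence. This gives
$$\log\mathbb Ee^{\theta sW_K}\le(K-1)\log\mathbb Ee^{u\|G\|}=s^2/2+(K-1)\big(u\,r(u)+o(1)\big).$$
Since $u\sim t$ and $r(u)\le r(t)$, Markov's inequality yields
$$s(\beta_K-s)\le\frac{s^2}{K-1}+K\big(u\,r(u)+o(1)\big)\le(1+o(1))J(K).$$

*2. Making all folds deviate.* For the lower bound we assume only that $K\to\infty$ and $K\le16s^2$. Fix $\delta>0$ and partition $\mathcal T$ into $D$ Borel cells of diameter at most $\delta$. Let $\omega(g)=\sup_{|u-v|\le\delta}(g(u)-g(v))$ and $z=s-s^{-1/2}$. For large $s$ we have $\bar\Phi(z)\ge\varpi e^{\sqrt s}/(3s)$.

Let $E$ be the event that
$$\sum_q\|G_q\|\ge\sqrt K z+Kr(t),\qquad \max_q\|G_q\|\le3s,\qquad \sum_q\omega(G_q)\le2K(w+\delta t).$$
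Write $\|G_q\|=h(\gamma_q)$. Convexity gives $\sum_q\|G_q\|\ge Kh(\bar\gamma)$, so the first condition holds whenever $\sqrt K\,\bar\gamma\ge z$. By concentration, the other two fail with total probability at most $(K+1)\varpi^4$ once $s\ge w$. Thus $\Pr(E)\ge\bar\Phi(z)/2$ for large $s$.

*3. Cancelling the deviations.* Each $G_q$ almost surely has a unique maximizer $V_q\in\mathcal T$ (Kim and Pollard, 1990, Lemma 2.6). Put
$$S=\sum_q(G_q-\bar G)(V_q)\le\sum_q\|G_q-\bar G\| .$$
Multiplying the $G_q$ by independent fair signs $\epsilon_q$ preserves their joint law. It turns $S$ into
$$\sum_q\|G_q\|-B,\qquad B=\frac1K\sum_{q,j}\epsilon_q\epsilon_jG_j(V_q).$$

Fix $(G_q)$ in $E$. Call $\epsilon$ *balanced* if, for each cell, the signs of the indices $q$ with $V_q$ in that cell sum to $0$ or $\pm1$. This has probability at least $(K+1)^{-D}$.

A uniform balanced vector can be generated as follows. Choose a uniform maximal matching of the indices in each cell. Give each pair opposite signs with an independent fair orientation, and give each unmatched index an independent fair sign. Given the matching, a pair $\{q,j\}$ contributes
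$$G_q(V_q)-G_q(V_j)+G_j(V_j)-G_j(V_q)\le\omega(G_q)+\omega(G_j)$$
to the mean of $KB$. Each of the at most $D$ unmatched indices contributes at most $3s$. All other terms have mean zero. Hence
$$\mathbb E[B\mid\text{balanced}]\le a:=2w+2\delta t+3Ds/K .$$

Since $B\ge-3Ks$, Markov's inequality gives $\Pr(B<a+1\mid\text{balanced})\ge1/(a+1+3Ks)$. Both losses in probability are polynomial in $s$. Therefore, for large $s$,
$$\Pr\big(S>\sqrt Kz+Kr(t)-a-1\big)\ge\varpi e^{\sqrt s/2}. \tag{3}$$
It follows that
$$s(\beta_K-s)\ge J(K)-2\sqrt s-4\delta t^2-6Dt^2/\sqrt K-(4w+2)t .$$
By Lemma 3, $c=\inf_{x\ge1/4}x\,r(x)$ is positive. So $J(K)\ge t^2+cK\ge2\sqrt c\,s$, while $t=o(s)$. As $\delta$ is arbitrary,
$$s(\beta_K-s)\ge(1-o(1))J(K). \tag{4}$$
This completes the proof. ∎

The two terms in the bracket are the two effects of Section 1.2. Balancing them gives the optimal number of folds.

**Theorem 5 (Growth of the optimal number of folds).** Assume A1–A3, and let $\varpi\to0$.

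1. For every class, $K^*/L^{1/3}\to\infty$ and $K^*\le(2+o(1))\sqrt{L/\log2}$.
2. If $\Psi$ is regularly varying with index $\alpha\in[0,1]$, then
$$(1-\alpha/2)\,(K^*)^2\,\Psi\big(\sqrt{2L/K^*}\big)\sim2L .$$

**Proof.** We first exclude extreme values of $K$. Fix a unit vector $v\in\mathcal T$ and put $g_q=G_q(v)$. Then $W_K\ge\frac{\sqrt K}{K-1}\sum_q|g_q-\bar g|$. The right side has mean at least $\sqrt{2K/\pi}$ and variance at most $4$. It also dominates $\frac{\sqrt K}{K-1}\sum_q(-1)^q(g_q-\bar g)$, a centred normal variable with variance at least $(K+1)/(K-1)$. Hence
$$\beta_K\ge\max\left\{\sqrt{2K/\pi}-2,\ \sqrt{\tfrac{K+1}{K-1}}\;\bar\Phi^{-1}(\varpi)\right\}. \tag{5}$$
In particular, a minimizer exists.

Theorem 4 at $K=\lceil s\rceil$ gives $\beta_{K^*}\le(1+o(1))s$. So (5) forces $K^*\to\infty$ and $K^*\le16s^2$. Then (4) and $J(K)\ge cK$ force $K^*=o(L)$. Theorem 4 therefore applies at $K^*$, and
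$$J(K^*)\le(1+o(1))J(K')\quad\text{whenever }K'\to\infty,\ K'=o(L). \tag{6}$$

*Part 1.* We have $J(K)=s^2/K+s\sqrt K\,r(s/\sqrt K)$. Taking $K'=\lceil Cs^{2/3}\rceil$ in (6) gives $s^2/K^*\le(1/C+o(1))s^{4/3}$ for every $C>0$. This is the first claim.

Let $\ell$ be the ratio of the second term of $J(K^*)$ to the first. Take $K'=\lfloor\lambda K^*\rfloor$ with $0<\lambda<1$. Since $r$ decreases,
$$1+\ell\le(1+o(1))\big(\lambda^{-1}+\ell\sqrt\lambda\big).$$
Thus $\limsup\ell\le(\lambda^{-1}-1)/(1-\sqrt\lambda)$, which tends to $2$ as $\lambda\uparrow1$. The second claim follows because $\ell\sim(K^*)^2\Psi(s/\sqrt{K^*})/(2L)$ and $\Psi\ge\log2$.

*Part 2.* Let $\ell_0$ be a limit point of $\ell$. The same comparison, now for all $\lambda>0$, gives $1+\ell_0\le\lambda^{-1}+\ell_0\lambda^{1-\alpha/2}$. The right side is therefore minimal at $\lambda=1$, so $\ell_0(1-\alpha/2)=1$. ∎

Three examples show the range of behaviour.

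*Finite classes.* Let $N_0$ be the number of unit vectors in $\mathcal T$. The Bonferroni inequalities give $\Psi\to\log N_0$. Hence $K^*\sim\sqrt{2L/\log N_0}$.

*Thresholds.* For the losses $\mathbf 1\{z\le b\}$ with $z$ uniform, Kolmogorov's distribution gives $\Pr(\|G\|>t)\sim2e^{-t^2/2}$. Hence $\Psi(t)\sim\log t$ and $K^*\sim\sqrt{8L/\log L}$.

*Zipf features.* Let the feature equal $i\in\mathbb N$ with probability $p_i\propto i^{-\nu}$, where $\nu>2$. Let the label be an independent fair sign, and let $\Lambda$ contain all classifiers, with 0–1 loss. This class is Donsker because $\sum_i\sqrt{p_i}<\infty$. Here $\|G\|=\sum_i\sqrt{p_i}\,|g_i|$ with $g_i$ independent standard normal. By Lemma 3 and a Riemann sum,
$$\Psi(t)=\sum_i\log\big(2\Phi(t\sqrt{p_i})\big)+o(1)\sim c_\nu t^{2/\nu}.$$
Hence $K^*\sim c'_\nu L^{(\nu-1)/(2\nu-1)}$, and every exponent in $(1/3,1/2)$ occurs.

The expansion does not separate neighbouring values of $K$. For a typical finite class, a finer calculation does.

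**Theorem 6 (Odd numbers of folds).** Assume A1–A3, with $\Lambda$ finite and $N_0=2$. Then $K^*(\varpi)$ is odd for all sufficiently small $\varpi$.

**Proof.** Put $\beta=\beta_{K^*}$. For $K\in\{K^*-1,K^*,K^*+1\}$, put $y_K=\beta(1-1/K)$. The first example gives $y_K^2/K^2\to\log2$. We claim that
$$\Pr(W_K>\beta)\sim\bar\Phi(y_K)\,2^K\sqrt{\tfrac{2}{\pi K}}\;\vartheta_K,\qquad \vartheta_K=\sum_{j\in\mathbb Z,\ j\equiv K\ (\mathrm{mod}\ 2)}2^{-j^2/2}. \tag{7}$$

For $\mathbf v\in\mathcal T^K$, let $Y_{\mathbf v}=\sum_q(G_q-\bar G)(v_q)$. Its variance is $K-d(\mathbf v)$, where
$$d(\mathbf v)=\sum_q(1-|v_q|^2)+\frac1K\Big|\sum_qv_q\Big|^2 .$$
The event $\{W_K>\beta\}$ is the union of the events $\{Y_{\mathbf v}>y_K\sqrt K\}$. Since $e^{u^2/2}\bar\Phi(u)$ decreases, each has probability at most
$$\bar\Phi(y_K)\exp\{-y_K^2\,d(\mathbf v)/(2K)\}. \tag{8}$$

Over the vectors having some $|v_q|<1$, the exponential factors sum to at most $(2+|\mathcal T|e^{-c'K})^K-2^K=o(2^K/\sqrt K)$, for some $c'>0$. The remaining vectors have $v_q=\epsilon_qv_*$, where $\pm v_*$ are the two unit vectors. For fixed $j\equiv K \pmod 2$, asymptotically $2^K\sqrt{2/(\pi K)}$ of them have $\sum_q\epsilon_q=j$. For these vectors, (8) is asymptotically exact and its exponential factor tends to $2^{-j^2/2}$. Dominated convergence gives the upper bound in (7).

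For the lower bound, put $g_q=G_q(v_*)$. Intersect the event for $\epsilon$ with $\{\epsilon_q(g_q-\bar g)>0\text{ for all }q\}$. The resulting events are disjoint. Fix $j$ and condition on any value $Y_{\mathbf v}>y_K\sqrt K$. Each $\epsilon_q(g_q-\bar g)$ is then normal, with variance at most $1$ and mean at least $y_K/(2\sqrt K)\asymp\sqrt K$. So the intersection costs a factor $1-o(1)$. Summing over larger and larger finite ranges of $j$ proves (7).

The second difference of $y_K^2$ in $K$ is $O(\beta^2/K^3)=o(1)$. By (7), at $K=K^*$,
$$\frac{\Pr(W_{K-1}>\beta)\Pr(W_{K+1}>\beta)}{\Pr(W_K>\beta)^2}=\Big(\frac{\vartheta_{K+1}}{\vartheta_K}\Big)^2+o(1).$$
Optimality makes the left side at least $1$. But $\vartheta_K=1.5078\ldots$ for even $K$ and $\vartheta_K=1.5029\ldots$ for odd $K$. So $K^*$ is eventually odd. ∎

The supremum in $U_q$ may look at the test fold, whereas a learning rule may not. For finite classes this does not change the growth of $K^*$. Replace $U_q$ by $|\mathcal R_s^q(b_q)-\mathcal R_t^q(b_q)|$, where a rule computes $b_q$ from the ordered training sample. Let $\beta_K^{\rm rule}$ be the limit inferior of $\sqrt n/\sigma$ times the resulting radius, maximized over rules.

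**Proposition 7 (Learning rules).** For finite $\Lambda$, Theorems 4 and 5 hold with $\beta_K^{\rm rule}$ in place of $\beta_K$.

**Proof.** Clearly $\beta^{\rm rule}_K\le\beta_K$, and a constant rule gives (5). It remains to prove (4). We use the modular-sum strategy from hat-guessing puzzles, a relative of the parity examples of Kearns and Ron (1999).

Label the models by $\mathbb Z_N$. Let $c_q$ be the first model maximizing $|\mathcal R_s^q-\mathcal R|$. It depends only on fold $q$. Rule $j$ computes these labels for the $K-1$ blocks of its training sample and outputs $j$ minus their sum. When $\sum_qc_q=j$, this rule outputs $c_q$ in every round $q$.

So, at any level, some rule has at least $1/N$ times the tail probability of $K^{-1}\sum_q|\mathcal R_s^q(c_q)-\mathcal R_t^q(c_q)|$. Multiplied by $\sqrt n/\sigma$, this statistic converges in law to
$$\frac{\sqrt K}{K-1}\sum_q|(G_q-\bar G)(V_q)|\ge\frac{\sqrt K}{K-1}S .$$
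The factor $e^{\sqrt s/2}$ in (3) absorbs the loss of $1/N$, and (4) follows. ∎

### 2.3 A finite-sample bound and the minimax number of folds

In finite samples we need a substitute for the Brascamp–Lieb inequality. The next lemma supplies one for a single observation from each fold. Iterating it follows the pattern of the small-step proof of Chen, Dafnis and Paouris (2015) for Gaussian vectors.

**Lemma 8.** Let $Z_1,\dots,Z_K$ be i.i.d. Let $\mathcal F$ be a finite set of centred functions, each with variance at most $\sigma^2$ and values in an interval of length $M$. Put $\Delta_q(f)=f(Z_q)-\frac1{K-1}\sum_{j\ne q}f(Z_j)$. For any probability measures $\mu_1,\dots,\mu_K$ on $\mathcal F$ and any $\lambda>0$,
$$\log\mathbb E\prod_{q=1}^K\Big(\int e^{\lambda\Delta_q}\,d\mu_q\Big)^{\theta}\le\tfrac12K\lambda^2\sigma^2e^{10\lambda M}.$$

**Theorem 9 (Finite-sample stability).** Assume A1 and A2. Suppose $\Lambda$ has at most $N$ models, with loss variances at most $\sigma^2$. Put $x=L+(K-1)\log(2N)$. Then
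$$\beta_{n,K}(\varpi)\le\frac K{K-1}\left(\sigma\sqrt{\frac{2x}n}+\frac{10Mx}n\right).$$

**Proof.** Let $\mathcal F$ consist of the centred losses and their negatives. Arrange the data in $n/K$ rows, each holding one point from every fold. Let $S_{q,i}(f)$ be the sum of $\Delta_q(f)$ over the first $i$ rows, and put
$$\Pi_i=\prod_q\Big(\sum_{f\in\mathcal F}e^{\lambda S_{q,i}(f)}\Big)^\theta .$$
Condition on the first $i$ rows and apply Lemma 8 with $\mu_q(f)\propto e^{\lambda S_{q,i}(f)}$. This bounds the conditional mean of $\Pi_{i+1}/\Pi_i$.

Moreover, $\Pi_0\le(2N)^{K-1}$ and $\Pi_{n/K}\ge e^{\lambda\theta n\bar U}$. Hence, for $10M\lambda<1$,
$$\mathbb Ee^{\lambda\theta n\bar U}\le(2N)^{K-1}\exp\Big\{\frac{n\sigma^2\lambda^2}{2(1-10M\lambda)}\Big\}.$$
Optimizing Markov's inequality in $\lambda$ gives
$$\Pr\big(\theta n\bar U\ge\sigma\sqrt{2nx}+10Mx\big)\le(2N)^{K-1}e^{-x}=\varpi ,$$
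as required. ∎

The bound contains no autocovariance term, and it is accurate enough to identify the minimax $K$. Let $\beta^{\max}_{n,K}$ be the supremum of $\beta_{n,K}(\varpi)$ over all distributions and all classes of at most $N$ models with loss in $[0,1]$. Put $H=\log N$ and
$$\Gamma_K(\rho)=\Big(\frac K{K-1}\Big)^2(\rho+K-1),\qquad \rho_K=\frac{K(K-1)(K^2-K-1)}{2K^2-1}.$$

**Theorem 10 (Minimax number of folds).** Let $H\to\infty$, $H/n\to0$ and $L/H\to\rho\in[0,\infty)$. Suppose each fixed integer eventually divides $n$.

1. If $K$ is even, or if $\rho\le(K-1)^2$, then
$$\beta^{\max}_{n,K}\sim\frac K{K-1}\sqrt{\frac{L+(K-1)\log N}{2n}} .$$
This value is attained asymptotically by 0–1 losses.
2. If $\rho_{K-1}<\rho<\rho_K$, then $K$ is eventually the unique minimizer of $\beta^{\max}_{n,K'}$ among all divisors $K'\ge2$ of $n$. For $\rho=0$, the minimizer is $2$.

**Proof.** Theorem 9 with $\sigma=1/2$ gives $\limsup\,(2n/H)(\beta^{\max}_{n,K})^2\le\Gamma_K(\rho)$ for every fixed $K$.

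For the converse we use Kolmogorov's lower bound (Ledoux and Talagrand, 1991, Lemma 8.1). For each $\varepsilon>0$ there are $C,\eta>0$ with the following property. If $Y$ is a sum of independent centred variables bounded by $a$, with variance $v^2$, then
$$\Pr(Y>uv)\ge e^{-(1+\varepsilon)u^2/2}\qquad\text{for }C\le u\le\eta v/a. \tag{9}$$

*1. The construction.* Choose $c:\mathbb Z_K\to[-1,1]$ with mean $0$ and mean square $p$. Any $p\in[0,1)$ is possible for even $K$, and any $p\in[0,\theta]$ for odd $K$.

An observation has a type $\tau$, uniform on $\mathbb Z_K$. Given $\tau$, it carries independent signs $f_{q,j}$ with means $c(\tau+q)$, for $q\le K$ and $j\le\lfloor N/K\rfloor$. Model $(q,j)$ has loss $(1+f_{q,j})/2$.

In round $q$, keep only the models $(q,j)$, and split each sign into its conditional mean and a remainder. Let $Y_{q,j}$ be the test average minus the training average of the remainder. Let $q(i)$ be the fold of observation $i$. Since $\sum_qc(\tau+q)=0$,
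$$2\bar U\ge\frac1{\theta n}\sum_{i=1}^nc(\tau_i+q(i))+\frac1K\sum_q\max_jY_{q,j}.$$

If $\rho=0$, take $p=0$, so that the first sum vanishes. If $\rho>0$, take $p>0$. By (9), the first sum then exceeds $(1-\varepsilon)\sqrt{2pnL}$ with probability at least $\varpi^{1-\varepsilon}$.

Given the types, the $Y_{q,j}$ are independent. By Hoeffding's inequality, their conditional variances are at least $(1-\varepsilon)^2(1-p)(K-1)/(\theta^2n)$, except on an event of probability $e^{-\Omega(n)}=o(\varpi)$. Off that event, (9) shows that each exceeds $(1-\varepsilon)\sqrt{2H}$ standard deviations with conditional probability at least $N^{-(1-\varepsilon)}$. So all $K$ maxima exceed that level with conditional probability tending uniformly to $1$. Letting $\varepsilon\to0$, we obtain
$$\liminf\frac{2n}H(\beta^{\max}_{n,K})^2\ge\theta^{-2}\Big(\sqrt{p\rho}+\sqrt{(1-p)(K-1)}\Big)^2. \tag{10}$$
The choice $p=\rho/(\rho+K-1)$ makes the right side equal to $\Gamma_K(\rho)$. It is admissible under the conditions of part 1, which is therefore proved.

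*2. Comparing fixed values of $K$.* Direct calculation shows that $\Gamma_K(\rho)<\Gamma_{K+1}(\rho)$ exactly when $\rho<\rho_K$. The sequence $\rho_K$ increases, and $\rho_K<(K-1)^2$. So the stated $K$ is the unique minimizer of $\Gamma_K(\rho)$, and part 1 applies to it.

Now consider an odd competitor $K'$ with $\rho>(K'-1)^2$. With $p=1-1/K'$, the right side of (10) equals $\frac{K'}{K'-1}(1+\sqrt\rho)^2$. Put $l=\lfloor\sqrt\rho\rfloor+1\ge K'$. Then
$$\Gamma_{l+1}(\rho)=\Big(1+\frac1l\Big)\Big[(1+\sqrt\rho)^2+\frac{(l-\sqrt\rho)^2}l\Big]\le\Big(1+\frac1l\Big)\Big(1+\frac1{l^3}\Big)(1+\sqrt\rho)^2<\frac l{l-1}(1+\sqrt\rho)^2 .$$
Since $l/(l-1)\le K'/(K'-1)$, this competitor is strictly worse than $l+1$ folds.

*3. Unbounded competitors.* Take $N$ independent fair 0–1 losses. With $K'$ folds, the expectation in (2) is at least a constant times $\min\{1,\sqrt{K'H/n}\}$. This follows from (9) for large folds, and from a single model for folds of bounded size. Hence $\sqrt{n/H}\,\beta^{\max}_{n,K'}\to\infty$ whenever $K'\to\infty$. ∎

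The first ranges are as follows.

| Minimax number of folds | Limit of $\log(1/\varpi)/\log N$ |
|---|---|
| 2 | below $2/7$ |
| 3 | between $2/7$ and $30/17$ |
| 4 | between $30/17$ and $132/31$ |
| 5 | between $132/31$ and $380/49$ |

For large $\rho$, the minimax number of folds is asymptotic to $\sqrt{2\rho}$. Higher confidence calls for more folds, and a larger class calls for fewer.

## 3. The most stable number of folds in the non-i.i.d. case

Theorems 4–6 use the data only through the limit (1). Independent blocks give the same limit under mixing. The quantities $\sigma$, $\mathcal T$ and $\Psi$ are still defined from $X$, so they now reflect long-run covariances.

**Theorem 11.** Assume A1 and A3. Suppose the observations are strictly stationary and $\beta$-mixing, and the folds are consecutive blocks. Then (1) holds, and so do the conclusions of Theorems 4–6.

**Proof.** Put $m=n/K$ and delete the last $l=\lfloor m^{1/4}\rfloor$ points of each fold. This changes each centred fold sum, divided by $\sqrt m$, by at most $Ml/\sqrt m\to0$, uniformly over $\Lambda$.

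The total variation distance between the joint law of the remaining blocks and the product of their laws is at most $K-1$ times the mixing coefficient at lag $l$ (Yu, 1994). This tends to $0$. By A3, the $K$ fold processes therefore converge jointly to independent copies of $X$. The continuous mapping theorem gives (1). ∎

## 4. Conclusion

The most stable number of folds is set by the confidence level relative to the complexity of the class. Theorem 5 describes its growth for every bounded Donsker class. Theorem 10 gives its exact minimax value for large finite classes.

The results have limits. Theorems 4–6 let $n\to\infty$ before $\varpi\to0$. The parity effect rests on a difference of about $0.3\%$ in probability, so it is of theoretical interest only. For odd $K$ with $\rho>(K-1)^2$, we have shown that $K$ is not minimax but have not found its exact constant. Finally, the criterion measures agreement between test and training errors. Predictive accuracy may favour a different $K$.

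## Appendix A. Proofs of the lemmas

**Proof of Lemma 3.** For $x>0$ we have $\Pr(\|G\|>x)\ge2\bar\Phi(x)$. Together with $h>0$, this gives $r>0$.

Given $\varepsilon>0$, continuity of $G$ lets us cover $\mathcal T$ by finitely many sets, say $D$, on each of which $\mathbb E\sup G\le\varepsilon$. By concentration,
$$\Pr(\|G\|>x+2\varepsilon)\le De^{-(x+\varepsilon)^2/2}\le\bar\Phi(x)$$
for large $x$. Thus $r(x)\to0$. Being convex, $r$ decreases, and
$$t\,(r(x)-r(t))\le2r(t/2)\,|t-x|\qquad\text{for }x\ge t/2>0. \tag{11}$$

Take $x=h^{-1}(t)$, so that $t-x=r(x)\to0$. The normal hazard rate on $[x,t]$ is $t+O(1)$. By (11),
$$\Psi(t)=\log\frac{\bar\Phi(x)}{\bar\Phi(t)}=t\,r(x)+o(1)=t\,r(t)+o(1).$$

Next, $e^{-t^2/2}\mathbb Ee^{t\|G\|}=\mathbb Ee^{t\,r(t+\gamma)}$. This is at least $e^{t\,r(t)}$ by Jensen's inequality. By (11), the part with $\gamma\ge-t/2$ is at most
$$e^{t\,r(t)}\,\mathbb Ee^{2r(t/2)|\gamma|}=(1+o(1))e^{t\,r(t)} .$$
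Since $h(x)\le h(0)+\max(x,0)$, the remaining part is at most $e^{th(0)}\big(e^{-t^2/2}+\bar\Phi(t/2)\big)$, which tends to $0$. ∎

**Proof of Lemma 8.** Put $\kappa=e^{2\lambda M}$ and
$$F=\theta\sum_q\log\int e^{\lambda\Delta_q}d\mu_q,\qquad f_q=\int f\,d\mu_q,\qquad u^2=\sum_q|f_q|^2\le K\sigma^2,$$
where $|f_q|$ is the $L^2$ norm. We use the inequality $e^y\le1+y+\kappa y^2/2$, valid for $|y|\le2\lambda M$.

*1. The mean of $F$.* Since $|\Delta_q(f)|\le M$,
$$\log\int e^{\lambda\Delta_q}d\mu_q\le\lambda\Delta_q(f_q)+\frac{\kappa\lambda^2}2\int\Delta_q(f-f_q)^2\,d\mu_q(f).$$
For centred $g$ we have $\mathbb E\Delta_q(g)=0$ and $\theta\,\mathbb E\Delta_q(g)^2=|g|^2$. Therefore
$$\mathbb EF\le\tfrac12\kappa\lambda^2(K\sigma^2-u^2). \tag{12}$$

*2. The fluctuations of $F$.* Write $\Delta_q(f)=\sum_ja_{qj}f(Z_j)$, and let $\bar f=K^{-1}\sum_qf_q$. Then $\sum_q|a_{qj}|=2$ and $\theta\sum_qa_{qj}f_q=f_j-\bar f$.

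Change $Z_j$ from $z'$ to $z$, keeping the other observations fixed. Interpolating linearly between $f(z')$ and $f(z)$ shows that $F$ changes by
$$\theta\lambda\sum_qa_{qj}\int\big(f(z)-f(z')\big)\pi_q(f)\,d\mu_q(f).$$
Here $\pi_q$ is the average, along the interpolation, of the probability densities $e^{\lambda\Delta_q}/\int e^{\lambda\Delta_q}d\mu_q$. So $1/\kappa\le\pi_q\le\kappa$, and the change is at most $2\lambda M$ in absolute value.

Write $\pi_q=1+(\pi_q-1)$, and apply Minkowski's inequality with $z$ and $z'$ independent. Given the other observations, the standard deviation of $F$ is at most
$$d_j=\lambda\big(|f_j-\bar f|+2(\kappa-1)\sigma\big).$$
By Jensen's inequality, the $j$th Doob martingale increment of $F$ is bounded by $2\lambda M$ and has conditional variance at most $d_j^2$. Since $\sum_j|f_j-\bar f|^2\le u^2\le K\sigma^2$,
$$\log\mathbb Ee^{F-\mathbb EF}\le\frac\kappa2\sum_jd_j^2\le\tfrac12\kappa\lambda^2\big(u^2+4\kappa(\kappa-1)K\sigma^2\big).$$

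Adding (12) cancels $u^2$ and leaves $\tfrac12K\lambda^2\sigma^2\kappa(2\kappa-1)^2$. Finally, $\kappa(2\kappa-1)^2\le\kappa^5=e^{10\lambda M}$. ∎
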